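# On the Memory Needed to Parallelize the Column-Row Method without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campagna, Kutzkov and Pagh showed that $K\le t$ non-communicating processors can share the $t^2$ nonzero entries of a sparse outer product with linear speedup, while every matrix entry keeps a fixed owner. Each of their processors sorts a private copy of the input. We determine how much of this memory is needed when processors have read-only random access to the input, have $M$ bits of private memory in total, and report their entries one at a time.

For every pairwise independent assignment of entries to processors, and every algorithm, the speedup is $O(\sqrt M\log t)$. More generally, if rows and columns are each spread over $\rho$ processors, linear speedup needs $\Omega(K\rho/\log^2t)$ bits, and $O(K\rho\log t)$ bits suffice. Among such assignments that also spread square products over $\Omega(K)$ processors, the best speedup is $\min\{K,\sqrt M+M/\rho\}$ up to polylogarithmic factors. The algorithm attaining the term $\sqrt M$ assumes fully random hash functions, and reports each entry in several pieces whose sum is correct within a factor $1\pm\varepsilon$ with high probability. As a case study we derive lower bounds for frequent pair mining.

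## 1 Introduction

A matrix product is a sum of outer products, and an outer product of two vectors with $t$ nonzeros each has $t^2$ nonzero entries. When the vectors arrive in a stream, the output can therefore be much harder to handle than the input. The CRoP algorithm of Campagna, Kutzkov and Pagh [4] shows the input to $K$ processors and allows no further communication. The work is divided *consistently*: entry $(i,j)$ always goes to the same processor, which adds it to a small sketch.

CRoP hashes $(i,j)$ to a sum $h_a(i)+h_b(j)$. This spreads even a single row or column over all processors. After sorting the two vectors by hash value, a processor finds its entries in expected time $O(t+t^2/K)$, which is optimal for $K\le t$.

The total size of the sketches does not grow with $K$, but the sorted copies take $Kt$ words. It is natural to hope that they can be avoided, for instance on a multi-core machine where all cores read one copy of the input. Indeed, $O(1)$ words per processor suffice if any one requirement is dropped. Without consistency we can split the input by position. Without balanced rows we can give each row a single owner. With a shared data structure we can sort once for everybody.

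We show that the requirements together force the total memory to grow quadratically with the speedup, up to logarithmic factors. This holds for any choice of hash function and any way of searching the input, provided that entries are handled one at a time. The bound counts all private memory that a processor can read, so it matters when the output is sketched or sent to write-only storage.

## 2 Background

**Sparse products.** The classical alternative to CRoP is a $\sqrt K\times\sqrt K$ grid of processors, as in Cannon's algorithm [5]. It spreads a row over only $\sqrt K$ processors, which was a main motivation for [4]. Kutzkov and Pagh [11] extended the hashing method to consistent sampling of subsets. They give time-space tradeoffs, all of which use at least linear space.

Lower bounds on data movement for sparse multiplication are given in [1, 8, 15]. They concern the cost of bringing operands and partial sums together. The cost studied here is that of finding out which entries a processor owns.

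**Time-space tradeoffs.** For the hash function of CRoP, finding one's entries means finding collisions between two lists. The standard low-space method is the parallel collision search of van Oorschot and Wiener [13]. Beame, Clifford and Machmouchi [2] obtained a worst-case version using fully random functions. Lyu and Zhu [12] removed that assumption. They intersect two sets of size $t$ in time $\tilde O(t^{3/2}/\sqrt S)$ and space $\tilde O(S)$, possibly printing elements repeatedly.

Matching lower bounds are due to Chakrabarti and Chen [6] and Dinur [7], using the method of Borodin and Cook [3]. Dinur shows that finding $C$ collisions in a random function from $[K]$ to $[K]$ needs $T^2S=\tilde\Omega(C^2K)$ when $S=\tilde O(C)$. This essentially settles our question for the hash function of CRoP when $K$ is close to $t$.

These results do not address other assignments. They also concern at most linearly many collisions, whereas a processor owns about $t^2/K$ heavily overlapping pairs. Even with $C=t$, the formula gives less than the trivial bound $t^2/K$ once $K<t^{2/3}$. Hao, Huang and Liu [10] do treat overlapping tuples with a prescribed hash sum. For pairs, their resulting classical tradeoff applies to $S=O(K^{1/3})$.

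## 3 Overview of contributions

**A lower bound for all assignments.** The main result is Theorem 3. If an assignment spreads rows and columns over $\rho$ processors and square products over $\gamma$ processors, in the sense of Section 4, then the speedup is
$$O\Big(\log t\,\big(\sqrt{MK/\gamma}+M/\rho\big)\Big).$$
The input may be sorted by index, computation is free, and only half of the entries need to be reported.

The Borodin–Cook method cuts a computation into windows of one length and bounds the output of each. Here $S$ bits can point to about $S/\log t$ rows and as many columns that all collide, so one window may produce nearly $S^2$ entries. We use windows of all dyadic lengths at once to show that such bursts cannot be sustained.

**Matching algorithms.** The upper bounds adapt two known tools, the blocked hash join and parallel collision search. Together with the lower bound they give the following, up to polylogarithmic factors.

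- Linear speedup needs $\rho$ bits per processor. This much suffices to report every entry exactly once, using pairwise independent hash functions. Thus the full row balance of CRoP costs total memory $K^2$, while the weaker balance of the grid costs $K^{3/2}$.
- For $\gamma=\Omega(K)$, the optimal speedup is $\min\{K,\sqrt M+M/\rho\}$. The term $\sqrt M$ is attained with fully random functions and repeated, weighted reports.
- With the assignment of CRoP, fully random functions and $S\le K$ bits per processor, every entry can be reported exactly once with speedup $K^{1/4}S^{3/4}$. For this stricter task a gap to $\sqrt{KS}$ remains.

## 4 Preliminaries

**Notation.** Let $[n]=\{0,\dots,n-1\}$. The input is a pair of vectors $a,b\in\mathbb R^n$ with $t$ nonzeros each, stored as arrays of (index, value) pairs sorted by index. We assume $2\le K\le t$ and $2t^2\le n\le t^{O(1)}$. Logarithms are binary, and a word has $\Theta(\log t)$ bits and holds an index or a value. A tilde hides factors polylogarithmic in $t$.

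**Assignments.** An *assignment* is a random function $h:[n]\times[n]\to[K]$, chosen independently of the input. Processor $h(e)$ *owns* entry $e$. For a set $P$ of entries let
$$\operatorname{col}(P)=\Pr[h(e)=h(e')],$$
where the probability is over $h$ and independent uniform $e,e'\in P$.

The *line spread* $\rho$ is the minimum of $1/\operatorname{col}(I\times J)$ over index sets with $\{|I|,|J|\}=\{1,t\}$. The *square spread* $\gamma$ is the same minimum over $|I|=|J|=t$.

Call the fraction of $P$ owned by a processor its *share*. Then $\operatorname{col}(P)$ is the expected sum of the squared shares, which is at most the expected largest share. So good load balance implies large spread. The shares of a square are averages of the shares of its rows, and convexity gives $1\le\rho\le\gamma\le K$.

A pairwise independent assignment, such as that of CRoP, has $\operatorname{col}(P)\le1/K+1/|P|$. Hence $\rho,\gamma\ge K/2$. A randomly hashed grid has $\rho=\Theta(\sqrt K)$ and $\gamma=\Theta(K)$.

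**The model.** Processor $k$ has $S_k\ge\log t$ bits of memory, and $M=\sum_kS_k$. In one step it may read one input pair, report one entry, and rewrite its memory. Its choices are arbitrary functions of its memory, the step number, the pair once it has been read, and an unlimited shared random string that includes $h$. For a fixed string, each processor is thus a branching program.

An algorithm *covers* the product if, on every input, the expected number of distinct nonzero entries reported by their owners is at least $t^2/2$. Repeated and false reports are allowed.

Let $T$ be the largest expected number of steps of any processor on any input. The *speedup* is $t^2/T$. A covering algorithm has $T\ge t^2/(2K)\ge t/2$.

The upper bounds count all word-RAM operations. In them we take $K$ to be a power of two, which affects only constants.

**A tail bound.** We use the following standard form of Chernoff's inequality.

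**Lemma 1.** *Let $\xi_1,\dots,\xi_q\in[0,1]$ be generated in sequence, each with expectation at most $\beta$ given the past. Then $\Pr[\sum_i\xi_i\ge2\beta q+u]\le2^{-u}$ for $u\ge0$.*

*Proof.* Since $2^\xi\le1+\xi$ on $[0,1]$, we have $E[2^{\sum_i\xi_i}]\le(1+\beta)^q\le2^{2\beta q}$. Apply Markov's inequality. ∎

## 5 The approach

We first describe two algorithms, one for each term of the tradeoff. Section 6 analyzes them and shows that no algorithm does substantially better than the faster of the two. The parameter $w$ controls the number of words per processor.

**The algorithm Batch.** Let $r\le K$ be a power of two, and let $1\le w\le r$. Independently choose pairwise independent functions $g:[n]\to[K/r]$ and $h_a,h_b:[n]\to[r]$. Define
$$h(i,j)=\big(g(i),\ (h_a(i)+h_b(j))\bmod r\big).$$

Processor $(u,v)$ scans $a$ and collects the indices with $g(i)=u$ in batches of $w$. It stores each batch in a dictionary keyed by $h_a$ and then scans $b$. For each index $j$ it looks up $(v-h_b(j))\bmod r$ and reports the resulting entries.

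**The algorithm Walk.** Let $1\le w\le K$ and $h(i,j)=(h_a(i)+h_b(j))\bmod K$, with $h_a,h_b$ fully random. Processor $k$ gives the *key* $h_a(i)$ to row index $i$, and the key $(k-h_b(j))\bmod K$ to column index $j$. It owns $(i,j)$ exactly when the two keys agree.

Both arrays are cut into blocks of length $\lambda$. Each pair of a row block and a column block forms a set $X$ of $m=2\lambda$ *items*. Short blocks are padded with dummy items that have unique keys. On $X$ the processor runs independent rounds of collision search, with an integer $\nu\ge2$ and a real number $\ell\ge1$ as parameters. One round is as follows.

1. Take a fresh fully random function $f$ on keys. Each value is $\bot$ with probability $1/\ell$, and otherwise a uniform item of $X$.
2. Start $\nu$ walks at independent uniform items. A walk moves from $x$ to $f(\operatorname{key}(x))$, and ends at $x$ if this value is $\bot$. Discard walks that cycle, using Floyd's cycle detection. Store the start, length and final key of the others.
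3. For each final key shared by exactly two walks, rerun both, aligned so that they finish together. Stop at the first moment when their keys agree. If the two current items differ, that pair is *found*.

To add up weights, we need to know almost exactly how often a pair is found. The rule "exactly two" makes this easy to compute.

**Lemma 2.** *A round uses $O(\nu)$ words and expected time $\tilde O(\nu\ell)$. Suppose that every key belongs to at most $\mu$ items, and let $\pi=\nu(\nu-1)\ell^2/m^2$. Then any two distinct items with equal keys are found with probability between $(1-3\nu\mu\ell^2/m)\pi$ and $\pi$.*

*Proof.* Each new key ends a walk with probability $1/\ell$, so a walk sees at most $\ell$ distinct keys in expectation. This gives the time bound. The space bound is immediate.

Fix the items $x,y$. All walks through their key have the same final key, and a finite walk visits a key at most once. So the events that the pair is found with $x$ on one specified walk and $y$ on another are disjoint. There are $\nu(\nu-1)$ such events, and by symmetry it suffices to consider walks 1 and 2.

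This event occurs exactly when the two walks have the form
$$u_1,\dots,u_{\sigma_1},x,z_1,\dots,z_{\sigma_3}\qquad\text{and}\qquad v_1,\dots,v_{\sigma_2},y,z_1,\dots,z_{\sigma_3},$$
where, with $N=\sigma_1+\sigma_2+\sigma_3$,

- the $N+1$ keys of $x$ and of the items $u_i,v_i,z_i$ are distinct, and
- no other walk meets one of these keys.

Here we used that equal keys are equally far from the end of a walk, so the rerun stops at the first common key.

Given walks with distinct keys occur with probability $m^{-2-N}(1-1/\ell)^N/\ell$. The numbers $(1-1/\ell)^N/\ell^3$ form the distribution of three independent geometric variables $\sigma_i\ge0$ of mean $\ell-1$. Hence the event has probability $(\ell/m)^2$ times the probability that both conditions hold when the $\sigma_i$ have this distribution and the $N$ items are independent and uniform. This proves the upper bound.

Given $N$, the first condition fails with probability at most $\binom{N+1}2\mu/m$. Suppose it holds, and follow a third walk until it ends, repeats a key, or meets one of the $N+1$ keys. Up to that moment its items are fresh uniform draws, and it makes at most $\ell$ draws in expectation. It therefore meets one of those keys with probability at most $\ell(N+1)\mu/m$.

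Finally, $E[N+1]\le3\ell$ and $E[N(N+1)]=3(\ell-1)(4\ell-2)\le12\ell^2$. The total failure probability is at most
$$\big(6\ell^2+3(\nu-2)\ell^2\big)\mu/m=3\nu\mu\ell^2/m.\qquad∎$$

**Parameters.** Fix a constant $\varepsilon\in(0,1)$. The block length will satisfy $w\le\lambda\le K$. Let $\mu=4+7\log t$. If $\varepsilon m<12\mu$, then $m=O(\log t)$ and Walk simply compares all pairs in $X$. Otherwise it uses
$$\nu=\max\Big\{2,\ \min\Big\{w,\Big\lfloor\frac{\varepsilon m}{6\mu}\Big\rfloor\Big\}\Big\},\qquad \ell=\sqrt{\frac{\varepsilon m}{6\mu\nu}}\ge1.$$
It runs $R=\lceil C\log t/\pi\rceil$ rounds, for a large constant $C=C(\varepsilon)$. Note that $\nu=\tilde\Omega(w)$, $\pi<1$ and $3\nu\mu\ell^2/m=\varepsilon/2$.

## 6 Analysis

**Running time and accuracy.**

**Theorem 1.** *The assignment of Batch has $\rho\ge r/2$ and $\gamma\ge K/2$. With $O(w)$ words per processor, Batch reports every nonzero entry exactly once and has speedup $\Omega(Kw/r)$.*

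*Proof.* Distinct entries have the same owner with probability $1/r$ if they share a row, and $1/K$ otherwise. So a line has $\operatorname{col}\le1/t+1/r$ and a square has $\operatorname{col}\le1/t+1/K$.

A processor forms at most $1+tr/(Kw)$ batches in expectation. Each takes expected time $O(t)$ apart from reporting, and the expected number of reports is $t^2/K$. Since $w\le r$ and $K\le t$, the total is $O(t^2r/(Kw))$. ∎

Taking $w=r=K$ reduces the working memory of CRoP from $O(t)$ to $O(K)$ words per processor at no asymptotic cost in time.

**Theorem 2.** *Given fully random functions, Walk achieves either of the following. In each case the guarantee on the reports holds for all entries together with probability at least $1-1/t$.*

*(a) With $O(w)$ words per processor and speedup $\tilde\Omega(\sqrt{Kw})$, the owner of each nonzero entry $(i,j)$ reports weights that sum to $a(i)b(j)$ times a factor in $[1-\varepsilon,1+\varepsilon]$.*

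*(b) With $\tilde O(w)$ words per processor and speedup $\tilde\Omega(K^{1/4}w^{3/4})$, the owner of each nonzero entry reports it exactly once.*

*Proof.* By Lemma 2, a pair of blocks takes expected time
$$\tilde O(R\nu\ell)=\tilde O\big(m^2/(\nu\ell)\big)=\tilde O(\lambda^{3/2}/\sqrt w).$$
There are $\lceil t/\lambda\rceil^2$ pairs, so the speedup is $\tilde\Omega(\sqrt{\lambda w})$.

A pair of blocks has at most $2K$ real items, and each has a given key independently with probability $1/K$. Apply Lemma 1 and a union bound over at most $t^4$ choices of processor, block pair and key. Except with probability $t^{-3}$, no key has more than $\mu$ items.

In that case each owned entry is found in a round with probability in $[(1-\varepsilon/2)\pi,\pi]$. By Chernoff's inequality, all owned entries are found $(1\pm\varepsilon)R\pi$ times, except with probability $t^{-3}$.

For (a), take $\lambda=K$. Whenever a row index $i$ and a column index $j$ are found together, report $(i,j)$ with weight $a(i)b(j)/(R\pi)$.

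For (b), take $\lambda=\lceil\sqrt{Kw}\rceil$. Given the row keys, each column item matches some row item with probability at most $\lambda/K$. By Lemma 1, except with probability $t^{-4}$, at most $2\lambda^2/K+7\log t=\tilde O(w)$ column items do so, for every processor and block pair. Each has at most $\mu$ partners. The processor can therefore remember all entries found in the current block pair, and report each only the first time. It stops if this table overflows. ∎

**A lower bound.**

**Theorem 3.** *Every covering algorithm whose assignment has line spread $\rho$ and square spread $\gamma$ satisfies*
$$\frac{t^2}{T}=O\Big(\log t\,\Big(\sqrt{\frac{MK}{\gamma}}+\frac M\rho\Big)\Big).$$
*This holds even for $\{0,1\}$-valued vectors.*

The hard input is as follows. Split $[2t^2]$ into consecutive intervals $I_1,\dots,I_{2t}$ of length $t$, and choose $x_c\in I_c$ uniformly and independently. The vector $a$ has ones at $x_1,\dots,x_t$, and $b$ has ones at $x_{t+1},\dots,x_{2t}$. Both arrays are sorted. We say that *cell* $c$ contains $x_c$. Let $L=\lceil\log(2t^2)\rceil$.

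View a set of entries as a bipartite graph $G$ between $I_1\cup\dots\cup I_t$ and $I_{t+1}\cup\dots\cup I_{2t}$. It has at most $2^L$ vertices. For $1/t\le\delta\le1$ and $0<p\le1$, call $G$ *$(\delta,p)$-sparse* if

- every vertex has at most $\delta t$ neighbors in each interval, and
- any two intervals are joined by at most $pt^2$ edges.

The next lemma describes what a short computation can see. Its failure probability is small enough for a union bound over all memory contents.

**Lemma 3.** *Let $G$ be $(\delta,p)$-sparse and $s\ge1$. Suppose that a deterministic procedure reveals at most $q$ distinct cells, choosing each from the contents seen so far. Let $W$ be the set of revealed indices. Except with probability $(2t+2)2^{-s}$, both of the following hold.*

*(i) There is a set $Z\subseteq W$ with $|Z|\le2s$ such that every vertex has at most $4\delta q+2L+2$ neighbors in $W\setminus Z$.*

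*(ii) At most $4pq^2+2\delta sq+s$ revealed indices are adjacent to an index revealed earlier.*

*Proof.* Given the past, a newly revealed index is uniform in its interval.

(i) Let $D=4\delta q+2L+2$. Fix any $d\ge1$ vertices. A new index is adjacent to one of them with probability at most $d\delta$. By Lemma 1, the union of their neighborhoods contains fewer than
$$2d\delta q+d(L+1)+s=dD/2+s$$
elements of $W$, except with probability $2^{-d(L+1)-s}$. There are at most $2^{dL}$ choices of the vertices. So the bound holds for all $d$ and all choices, except with probability $2^{-s}$.

Start with $Z=\emptyset$. While some vertex has more than $D$ neighbors in $W\setminus Z$, add all those neighbors to $Z$. After $d\ge1$ iterations,
$$dD\le|Z|<dD/2+s\le|Z|/2+s.$$
Thus the process ends with $|Z|<2s$.

(ii) Let $\phi_c(z)\in[0,\delta]$ be the fraction of $I_c$ adjacent to $z$. For $z$ uniform in any interval, its expectation is at most $p$. Apply Lemma 1 to $\phi_c/\delta$ for each cell $c$. Except with probability $2t\,2^{-s}$,
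$$\sum_{z\in W}\phi_c(z)\le\theta:=2pq+\delta s\qquad\text{for all }c.\tag{1}$$

Call the revealing of cell $c$ *ordinary* if the sum of $\phi_c$ over the earlier indices is at most $\theta$. This property is determined by the past. An ordinary step reveals a neighbor of an earlier index with probability at most $\theta$. By Lemma 1, at most $2\theta q+s$ ordinary steps do so, except with probability $2^{-s}$. When (1) holds, all steps are ordinary. ∎

The indices in $Z$ are the ones that can cause a burst of reports. We will charge such a report to the longest window in which one of its endpoints is exceptional. In the next longer window both endpoints are unexceptional, and the degree bound there limits the charge.

**Lemma 4.** *Let $G$ be $(\delta,p)$-sparse. Consider a deterministic processor with $S\ge\log t$ bits that runs for $\tau$ steps on the random input. Let $Y$ be the number of distinct nonzero entries that it reports and that are edges of $G$. Then*
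$$E[Y]=O\big(L\,(\sqrt{pS}+\delta S)\,(E[\tau]+t)\big).$$

*Proof.* Let $s=S+4L=O(S)$, and let $Q$ be the power of two in $[t,2t)$. For each $q=1,2,4,\dots,Q$, cut the first $Q^3$ steps into consecutive *windows* of length $q$. Steps after the processor halts are idle.

A step *touches* the cell that it reads. If it reports $(i,j)$, it also touches the cells whose intervals contain $i$ and $j$, if there are any. Let $W(J)$ be the set of contents of the cells touched in window $J$.

*The good event.* Fix a window of length $q$ and a memory content at its start. Simulating the processor from there, and revealing each cell when it is first touched, is a procedure as in Lemma 3 with at most $3q$ cells. There are fewer than $16t^3$ windows and at most $2^S$ memory contents. So the conclusions of Lemma 3 hold for all these procedures, except with probability
$$16t^3\cdot2^S\cdot(2t+2)2^{-s}\le t^{-2}.$$
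In particular they hold in every window of the actual run. Write $Z(J)$ for the exceptional set of window $J$, and put
$$D(q)=12\delta q+2L+2.$$

Also, by Lemma 1, every vertex has at most $2\delta t+2L\le D(2Q)$ neighbors in the whole input, except with probability $2^L2^{-2L}\le t^{-2}$.

Since $Y\le t^2$, the two failure events contribute at most 2 to $E[Y]$. This is within the claimed bound because $\delta t\ge1$. If $\tau>Q^3$, then $Y\le t^2\le\delta\tau$, which is also within the bound. So assume that neither failure occurs and that $\tau\le Q^3$. Round $\tau$ up to a multiple $\tau'\le\tau+2t$ of $Q$.

For a window $J$ of length $q<Q$, let $J^+$ be the window of length $2q$ containing it. For $q=Q$, let $W(J^+)$ be the whole input and $Z(J^+)=\emptyset$. In both cases,
$$\text{every vertex has at most }D(2q)\text{ neighbors in }W(J^+)\setminus Z(J^+).\tag{2}$$

Associate each edge counted by $Y$ with the first step that reports it. Both endpoints lie in $W(J)$ for every window $J$ containing that step. Let $q_0$ be the largest power of two not exceeding $1/\delta$, so that $q_0\le Q$ and $1/q_0\le2\delta$. Call the edge *exceptional* if some window $J$ of length at least $q_0$ contains its step and has one of its endpoints in $Z(J)$.

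*Exceptional edges.* Charge the edge to the longest such window $J$, of length $q$ say. One endpoint is in $Z(J)$. By maximality, the other is in $W(J^+)\setminus Z(J^+)$. By (2), at most $2sD(2q)$ edges are charged to $J$. Summing over the powers of two from $q_0$ to $Q$, the number of exceptional edges is at most
$$\sum_q\frac{\tau'}q\cdot2sD(2q)=2s\tau'\sum_q\Big(24\delta+\frac{2L+2}q\Big)=O(L\delta s\tau').$$

*Other edges.* Let $q_1$ be the largest power of two not exceeding $\min\{q_0,\sqrt{s/p}\}$. Consider a window $J'$ of length $q_1$, inside the window $J$ of length $q_0$. Take a non-exceptional edge whose step lies in $J'$.

Its endpoint that is revealed later in $J'$ is adjacent to an earlier index. By Lemma 3(ii), there are $O(pq_1^2+\delta sq_1+s)$ choices for this endpoint. The other endpoint lies in $W(J)\setminus Z(J)$, which leaves at most $D(q_0)=O(L)$ choices.

There are $\tau'/q_1$ windows $J'$, and $1/q_1\le2\delta+2\sqrt{p/s}$. The number of non-exceptional edges is therefore
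$$O\big(L\tau'(pq_1+\delta s+s/q_1)\big)=O\big(L\tau'(\sqrt{ps}+\delta s)\big).$$
Adding the two counts and taking expectations proves the lemma. ∎

*Proof of Theorem 3.* Let $\delta=\min\{1,12/\rho\}$ and $p=\min\{1,12/\gamma\}$. Since $\rho\le K\le t$, we have $\delta\ge1/t$.

For $c\le t<c'$, call an entry $(i,j)\in I_c\times I_{c'}$ *crowded* if its owner has

- a share above $\delta$ of $\{i\}\times I_{c'}$, or
- a share above $\delta$ of $I_c\times\{j\}$, or
- a share above $p$ of $I_c\times I_{c'}$.

For random $h$ and $(i,j)=(x_c,x_{c'})$, the definition of spread bounds the expectations of these shares by $1/\rho$, $1/\rho$ and $1/\gamma$. By Markov's inequality the entry is crowded with probability at most $3/12$. So in expectation at least $t^2/2-t^2/4$ distinct uncrowded nonzero entries are reported by their owners.

Fix the shared random string. The uncrowded entries owned by processor $k$ form a $(\delta,p)$-sparse graph that does not depend on the input. Apply Lemma 4 to each processor and average over the string:
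$$\frac{t^2}4\le O(L)\,(T+t)\sum_k\Big(\sqrt{\frac{S_k}\gamma}+\frac{S_k}\rho\Big).$$
The theorem follows from $t\le2T$ and $\sum_k\sqrt{S_k}\le\sqrt{KM}$. ∎

The proof allows any initial memory content, so nothing saved from earlier outer products can help. It also applies when the vectors are stored as dense arrays, since reading one cell decides whether a given coordinate is nonzero.

**Corollary 1.** *The following hold for covering algorithms.*

*(a) For every pairwise independent assignment, the speedup is $O(\sqrt M\log t)$.*

*(b) For every assignment with line spread $\rho$, speedup $\Omega(K)$ requires $M=\Omega(K\rho/\log^2t)$. It is achieved with $M=O(K\rho\log t)$ by an assignment with line spread $\Omega(\rho)$.*

*(c) Let $r\le K$ be powers of two, and give each processor $M/K$ bits, at least a sufficiently large constant number of words. Among assignments with $\rho\ge r/2$ and $\gamma\ge K/2$, the best speedup is*
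$$\tilde\Theta\big(\min\{K,\ \sqrt M+M/r\}\big).$$

*Proof.* (a) We have $\rho,\gamma\ge K/2$. If $M\le K^2$, then $M/K\le\sqrt M$ and Theorem 3 applies. Otherwise the speedup is at most $2K\le2\sqrt M$.

(b) Put $y=M/(K\rho)$. Since $\gamma\ge\rho$, Theorem 3 bounds the speedup by $O(K(\sqrt y+y)\log t)$. Hence $y=\Omega(1/\log^2t)$. For the converse, use Theorem 1 with $w=r=\Theta(\rho)$.

(c) Theorem 3 and the trivial bound $2K$ show that no more is possible. Theorem 1 attains $\tilde\Omega(\min\{K,M/r\})$, and Theorem 2(a) attains $\tilde\Omega(\min\{K,\sqrt M\})$. The random functions needed by the latter are part of the shared string. ∎

## 7 Frequent pair mining: a case study

### 7.1 Summaries updated pair by pair

In the application studied in [4], each pair of items in a transaction is passed to a summary kept by its owner. Our hard input can be read as the single transaction $\{x_1,\dots,x_{2t}\}$. The entries used in the proof are distinct unordered pairs, because row and column indices come from disjoint intervals.

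Corollary 1(a) therefore carries over. Suppose that pairs are assigned pairwise independently, and that each pair reaches its owner's summary with probability at least $1/2$. Then on some transaction of size $2t$, some processor needs expected time
$$\Omega\Big(\frac{t^2}{\sqrt M\log t}\Big),$$
where $M$ includes the summaries. With a fixed memory budget, more processors cannot raise the speedup beyond $O(\sqrt M\log t)$.

### 7.2 Computing a Count-Sketch

An algorithm might try to compute its sketch without visiting the entries. Pagh [14] does this for Count-Sketch when the sign function has product form. For an unstructured sign function there is no such shortcut. The argument follows the post-filtering idea of [7, 10].

**Corollary 2.** *Let the sign function on entries be fully random, independent of all other choices, and accessible only by oracle calls that cost one step each. Suppose that on every outer product each processor, starting with empty memory, computes the exact Count-Sketch of the entries it owns with probability at least $3/4$. Then the bound of Theorem 3 holds, although no entries have to be reported.*

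*Proof.* Fix a nonzero entry $e$. If its owner does not ask for its sign, then flipping that sign leaves the owner's run unchanged and changes the correct sketch. At least one of these two equally likely runs is wrong. So the owner omits $e$ with probability at most twice its error probability, which is at most $1/2$.

Now make the sign function part of the shared string, and count every call as a report. This gives a covering algorithm with the same time and memory. ∎

### 7.3 Consistent sampling of pairs

Kutzkov and Pagh [11] list a pairwise independent sample of the pairs in a transaction using linear space. Lemma 4 determines the space needed for output-optimal time, up to logarithmic factors.

**Corollary 3.** *Let pairs be sampled pairwise independently at a rate $\alpha\in[1/t,1]$, independently of the input. An algorithm that lists the sampled pairs of every transaction of size $2t$ in expected time $O(\alpha t^2)$ needs $S=\Omega(1/(\alpha\log^2t))$ bits. If $1/\alpha$ is a power of two, there is such a sample for which $O(1/\alpha)$ words suffice.*

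*Proof.* Condition on $(x_c,x_{c'})$ being sampled. In each of the three sets in the proof of Theorem 3, the expected sampled fraction is then at most $\alpha+1/t\le2\alpha$. Discard the sampled pairs for which one of these fractions exceeds $24\alpha$.

What remains is a $(\delta,\delta)$-sparse graph with $\delta=\min\{1,24\alpha\}$. By Markov's inequality it contains at least $3\alpha t^2/4$ pairs of the transaction in expectation. Since $t\le\alpha t^2$, Lemma 4 gives $L(\sqrt{\alpha S}+\alpha S)=\Omega(1)$, which is the lower bound.

For the upper bound, run one processor of Batch with $w=r=K=1/\alpha$ on two copies of the transaction, and keep the entries with $i<j$. ∎
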